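# Number of Unknowns Required by Finite Methods for Nonlinear Allocation Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** A separable convex function is to be minimized exactly over a polytope $P$. For Washburn's allocation problem, finitely many equations in one unknown suffice. We determine how many unknowns are needed for an arbitrary $P$. A method may solve polynomial systems of any size and evaluate exponentials, logarithms, and other Pfaffian functions. It is charged only for the unknowns in its remaining equations, and all roots that it takes must be nonsingular. Suppose that each variable has an exponential and a linear cost term, with the coefficients as inputs. Then the least number of simultaneous unknowns is the largest tearing number among the matroids of the faces of $P$. If equations may be nested and a null set of inputs is disregarded, the least depth of nesting is their largest pathwidth. We also find the polytopes on which the purely exponential problem needs no equation, and the exact number of unknowns for unconstrained geometric programs whose exponents are inputs. No fixed number suffices for moving-target search.

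**Key Words.** Nonlinear allocation problems, finite methods, lower bounds, tearing, matroid pathwidth, geometric programming.

## 1. Introduction

This paper is about the program

$$\text{(SP)}\qquad \min\ f(y)=\sum_{j=1}^n h_j(y_j),\qquad \text{s.t.}\quad y\in P. \tag{1}$$

Throughout, $P$ is a nonempty polytope in $\mathbb R^n$, and each $h_j$ is real analytic with $h_j''>0$. The principal example is

$$h_j(y_j)=V_j\exp(-a_jy_j)+c_jy_j,\qquad V_j,\ a_j,\ c_j>0. \tag{2}$$

In a search problem, $y_j$ is the effort delivered to region $j$, $V_j$ is the expected value hidden there, $a_j$ is the detection rate, and $c_j$ is the cost of a unit of effort. The polytope describes what the searchers can deliver. Objective (2) without its linear terms will be called the exponential case.

Washburn (Ref. 1) studies the polytope

$$P=\Big\{y:\ y_j=\sum_i E(i,j)\xi_{ij},\quad \sum_j\xi_{ij}=b_i,\quad \xi\ge 0\Big\}, \tag{3}$$

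where $b_i$ units of resource $i$ are available and $E(i,j)$ is their effectiveness in activity $j$. His method reaches the exact optimum after solving finitely many equations. For a decreasing separable objective, each equation has one unknown. In the exponential case, logarithms solve it explicitly. As he points out, such a method is worthwhile only when its equations are simple.

The natural question is whether equally simple methods exist when there are side constraints, when one action affects several activities, or when the target moves. The number of unknowns in a given formulation is only an upper bound, because a substitution or a special function might reduce it. For polynomial equations, elimination reduces any number of unknowns to one.

We answer the question for every polytope. The *order* of a method is the largest number of unknowns that it has under determination at one time, with polynomial equations not counted (Definitions 2.1 and 2.2). Theorem 2.1 identifies the least order for objective (2), when $(V,a,c)$ are the inputs. It is a tearing number if equations are solved one system after another. It is a matroid pathwidth if they may be nested and a null set of inputs is disregarded. Section 5 treats the exponential case, geometric programs, and moving targets. All of the results concern exact solution, and none is a bound on the time needed for an approximation.

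Finite methods for one resource go back to Charnes and Cooper (Ref. 2); see also Zipkin (Ref. 3) and the survey in Ref. 4. Einbu (Ref. 5) treats several resources, and Groenevelt (Ref. 6) treats polymatroids. Végh (Ref. 7) solves separable convex flow problems with a strongly polynomial number of calls to oracles, one of which solves a system of optimality equations. Guessing a few variables and computing the others from them is known as tearing (Refs. 8–9). Our upper bounds use that idea. In the tearing literature, optimality means the best ordering of given equations, whereas the comparison here is with every reformulation that the model permits.

The earlier negative results measure other things. Hochbaum (Ref. 10) bounds the number of operations needed to approximate an allocation. The theory of solvability in finite terms (Refs. 11–12) shows that certain equations have no explicit solution, but this does not distinguish one unknown from several. Hilbert's thirteenth problem (Ref. 13) counts the parameters of an equation rather than its unknowns. We know of no earlier proof that an allocation problem needs even two unknowns. Our argument adapts the differential method of Ax (Ref. 14) and uses a lemma in the form given by Rosenlicht (Ref. 15). Derivations that respect the exponential function are used by Kirby (Ref. 16) to study nonsingular systems of exponential equations.

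## 2. Finite Methods and Faces

A lower bound requires a definition of what a method may do. All functions in the following definition are holomorphic near a base value of their arguments. Complex values and arbitrary constants are permitted.

**Definition 2.1.** A *routine* is a finite list of steps. Each step takes a vector $u$ of inputs, constants, and earlier results, and is of one of three kinds.

(i) An *algebraic step* returns a local solution $s$ of $Q(s,u)=0$. Here $Q$ is a square system of polynomials, of any size, and $\partial Q/\partial s$ is nonsingular.

(ii) A *Pfaffian step* returns $\psi_1(u),\dots,\psi_q(u)$, where each partial derivative of $\psi_i$ can be obtained from $(u,\psi_1(u),\dots,\psi_i(u))$ by an algebraic step.

(iii) A *root step* with $k$ unknowns returns a local solution $t\in\mathbb C^k$ of $\Phi(t,u)=0$. The $k$ residuals $\Phi$ are computed by a previously defined routine, called the *body*, and $\partial\Phi/\partial t$ is nonsingular.

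The order of a root step is $k$ plus the order of its body. The order of a routine is the largest order of its root steps, or 0 if it has none. A routine is *flat* if no body contains a root step.

Algebraic steps include arithmetic, linear algebra, and simple roots of polynomials. Pfaffian steps are the chains of Khovanskii (Ref. 17), with algebraic right-hand sides allowed. They supply exponentials, logarithms, trigonometric functions, the error function, Lambert's function, and elliptic functions.

**Definition 2.2.** A *finite method* of order $k$ is a countable collection of routines of order at most $k$ such that, for almost every input, one of them is defined there and returns the optimal solution. The method is flat if all of its routines are flat.

Nothing is charged for finding out which routine or which root applies. A halting algorithm built from comparisons and a countable stock of the above steps is covered, since its execution paths and their local branches can be enumerated.

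Now let $F$ be a nonempty face of $P$, possibly $P$ itself. Let $L$ be the linear space parallel to $F$, and let $N=L^\perp$. The conditions for $y$ to minimize $f$ on the affine hull of $F$ are

$$y\in\operatorname{aff}F,\qquad \mu\in N,\qquad \mu_j=h_j'(y_j),\quad j=1,\dots,n. \tag{4}$$

They have at most one solution. The optimum of (SP) solves (4) for the face that contains it in its relative interior.

For a subspace $X$ and an index set $S$, let $X[S]$ consist of the vectors in $X$ that vanish outside $S$. Let $r(S)$ and $r^*(S)$ be the dimensions of the projections of $L$ and $N$ on the coordinates in $S$. Then $r(S)=|S|-\dim N[S]$ and $r^*(S)=|S|-\dim L[S]$. The function $r$ is the rank function of the *matroid of $F$*, whose connectivity function is

$$\lambda(S)=r(S)+r^*(S)-|S|=|S|-\dim L[S]-\dim N[S]\ \ge 0. \tag{5}$$

The minimal nonempty sets with $\lambda=0$ are the *components* of $F$. They partition the indices, and $L$ and $N$ are direct sums over them (Ref. 18). Thus (4) separates by components.

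**Definition 2.3.** A set $S$ *determines* $j$ if $r(S\cup\{j\})=r(S)$ or $r^*(S\cup\{j\})=r^*(S)$. A subset $G$ of a component $C$ is a *tear set* if all of $C$ can be reached from $G$ by repeatedly adding an index that the current set determines. Let $\tau(C)$ be the least size of a tear set, and let

$$\operatorname{pw}(C)=\min\ \max_i\ \lambda(\{j_1,\dots,j_i\}),$$

with the minimum taken over all orderings $j_1,j_2,\dots$ of $C$. Let $\tau(P)$ and $\operatorname{pw}(P)$ be the maxima of these numbers over all components of all faces.

In matroid language, a tear set is one whose full closure (Ref. 19) contains $C$, and $\operatorname{pw}$ is pathwidth (Ref. 20). Both numbers are 0 for a component with one element.

**Theorem 2.1.** Let $P$ be fixed, and consider (SP) with objective (2) and inputs $(V,a,c)$. Then:

(A) the least order of a flat finite method is $\tau(P)$;

(B) the least order of a finite method is $\operatorname{pw}(P)$, and it is attained with one unknown in every root step.

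The upper bounds are proved in Section 3 and the lower bounds in Section 4.

## 3. Tearing Procedure for Separable Functions

In this section, the $h_j$ are general and may depend analytically on the inputs. Evaluations of $h_j'$ and of its inverse are allowed as steps. For objective (2), these are exponentials and logarithms.

Consider one component $C$ of a face. Relabel its indices as $1,\dots,n$, and let $S_j=\{1,\dots,j\}$.

**TEAR Algorithm.** Perform the following steps for $j=1,\dots,n$.

Step 1. If $r(S_j)=r(S_{j-1})$, compute $y_j$ from $y_1,\dots,y_{j-1}$ by an affine relation that holds on $F$.

Step 2. If $r^*(S_j)=r^*(S_{j-1})$, compute $\mu_j$ from $\mu_1,\dots,\mu_{j-1}$ by a linear relation that holds on $N$.

Step 3. If neither step applied, call $j$ a *rise*. Let $y_j$ be a new unknown, and put $\mu_j=h_j'(y_j)$.

Step 4. If exactly one applied, obtain the missing quantity from $\mu_j=h_j'(y_j)$.

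Step 5. If both applied, call $j$ a *fall*, and record the residual $\mu_j-h_j'(y_j)$.

By (5), $\lambda(S_j)$ increases by 1 at a rise, decreases by 1 at a fall, and is otherwise unchanged. There are therefore as many residuals as unknowns.

**Theorem 3.1.** Suppose that (4) has a solution $y$.

(A) Its coordinates in $C$ are computed by a flat routine of order at most $\tau(C)$.

(B) There is a nonzero polynomial, depending only on $L$, with the following property. If it does not vanish at the curvatures $(h_j''(y_j))$, then the same coordinates are computed by a routine of order at most $\operatorname{pw}(C)$ with one unknown in each root step.

**Proof.** Let $H$ be the diagonal matrix of curvatures. If $\dot y\in L$ and $H\dot y\in N$, then $\dot y^TH\dot y=0$, so $\dot y=0$. Hence

$$L\oplus H^{-1}N=\mathbb R^n. \tag{6}$$

For Part (A), list a smallest tear set first, and then the other indices in the order in which they are reached. There are at most $\tau(C)$ rises. The relations in Steps 1 and 2 are triangular, and their numbers are the codimensions of $L$ and $N$. They therefore define $\operatorname{aff}F$ and $N$, and the real zeros of the residuals correspond exactly to the solutions of (4). A nonzero null vector of the Jacobian of the residuals would give a nonzero $\dot y\in L\cap H^{-1}N$, contrary to (6). A single root step thus suffices.

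For Part (B), order the indices so that $\lambda(S_j)\le k=\operatorname{pw}(C)$ for all $j$. Let $\Sigma_j$ consist of the relations used in the first $j$ passes and the equations $\mu_l=h_l'(y_l)$ for $l\le j$. The solutions of its linearization form the intersection of the projections of $L$ and $H^{-1}N$ on $S_j$. These projections together span $\mathbb R^j$ by (6), so the intersection has dimension $\lambda(S_j)$.

After pass $j$, we maintain a list

$$\Pi_0,\ t_1,\ \Pi_1,\ \dots,\ t_d,\ \Pi_d,\qquad d=\lambda(S_j),$$

with three properties:

(a) each $t_i$ is one of the $y_l$, and each $\Pi_i$ is a routine of order at most $k-i$ that uses only the inputs and what lies to its left;

(b) as $t$ varies, the list computes the solutions of $\Sigma_j$ near the true one;

(c) the derivatives of the computed $y_l,\mu_l$ with respect to $t$ are rational functions of the current curvatures, and these functions depend only on $L$ and the ordering.

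At a rise, append a new unknown and a routine that computes $\mu_j$. At any other pass, append its computations to $\Pi_d$. Only a fall needs further work.

Let $\Phi(t_1,\dots,t_d)$ be the residual at a fall. Its gradient is nonzero at the true solution. Otherwise the linearization of $\Sigma_j$ would have $d$ independent solutions, although $\lambda(S_j)=d-1$. Let $i$ be the largest index for which the rational function giving $\partial\Phi/\partial t_i$ is not identically zero. Include its numerator as a factor of the polynomial in the statement, so that $\partial\Phi/\partial t_i\ne0$ at the true solution.

By the choice of $i$, $\Phi$ does not depend on $t_{i+1},\dots,t_d$. Form a root step for $t_i$ whose body is $\Pi_i,\dots,\Pi_d$, with $t_{i+1},\dots,t_d$ frozen at their base values. Its order is at most $k-i+1$. Append this step, followed by $\Pi_i$, to $\Pi_{i-1}$. Keep $t_{i+1},\Pi_{i+1},\dots,t_d,\Pi_d$, with their subscripts lowered by one. Properties (a) and (b) persist, and (c) follows by implicit differentiation. After the last pass $d=0$, and $\Pi_0$ is the required routine. □

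For objective (2), put

$$z_j=a_jV_j\exp(-a_jy_j)=c_j-\mu_j. \tag{7}$$

The inputs for which (4) is solvable form an open set, on which the solution is analytic by (6). Conversely, (7) recovers $(V,c)$ from $(a,y,z,\mu)$. Thus

$$(a,y,z,\mu)\in\mathbb R^n\times\operatorname{aff}F\times\mathbb R^n\times N,\qquad a>0,\quad z>0,\quad z+\mu>0, \tag{8}$$

is an analytic coordinate system on that set. The curvatures are $a_jz_j$, so the exceptional inputs in Part (B) form a null set. Countably many local routines cover the others. Taking all faces proves the upper bounds in Theorem 2.1.

The flat method works for every input: solve the torn equations of each face and retain the best feasible point. The nested method is only local, and its inner equations may have other roots.

## 4. Lower Bounds

Let $\mathcal M$ be the field of germs of meromorphic functions of the inputs at a base point. A *derivation* is a $\mathbb C$-linear map $D:\mathcal M\to\mathcal M$ that satisfies the product rule. No continuity is assumed, so $D$ need not obey the chain rule for the exponential function.

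A subspace of $\mathbb C^n$ will be identified with its span in $\mathcal M^n$. Given subspaces $A,B$ of $\mathcal M^n$, define

$$d(Z)=\dim Z-\dim(Z\cap A)-\dim(Z\cap B),\qquad Z\subseteq\mathbb C^n. \tag{9}$$

A *flag* is a sequence $\mathbb C^n=Z_0\supset Z_1\supset\dots\supset Z_n=0$ with $\dim Z_i=n-i$. Index $i$ is a *rise* of the flag if both intersections in (9) shrink from $Z_{i-1}$ to $Z_i$, and a *fall* if neither does. The value of $d$ increases by 1 at a rise, decreases by 1 at a fall, and is otherwise unchanged.

**Theorem 4.1.** Suppose that a routine of order $k$ computes functions $x_1,\dots,x_n$, of which no nontrivial integer combination is constant. Let $w_j=\exp(-x_j)$. Suppose also that every derivation vanishing on the inputs satisfies

$$(Dx_j)_j\in A,\qquad (Dw_j/w_j)_j\in B. \tag{10}$$

Then:

(A) there is a flag with $d(Z_i)\le k$ for all $i$;

(B) if the routine is flat, $n\ge2$, and $d(Z)>0$ whenever $0\ne Z\ne\mathbb C^n$, there is a flag with at most $k$ falls.

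The proof is given in the Appendix. A derivation plays the part of an infinitesimal error in evaluating the transcendental functions. Such an error can affect quantities computed earlier only through the unknowns that have not yet been settled.

A flag may involve arbitrary linear combinations of the variables. The next two lemmas show that, for objective (2), they offer no advantage over the variables themselves. The first is a standard consequence of matroid intersection. We write $bX$ for the image of $X$ under $\operatorname{diag}(b)$.

**Lemma 4.1.** If $b_1,\dots,b_n\in\mathcal M$ are algebraically independent over $\mathbb C$, and $Z,X$ are subspaces of $\mathbb C^n$, then

$$\dim(Z\cap bX)=\max_R\ \{\dim Z[R]+\dim X[R]-|R|\}. \tag{11}$$

**Proof.** Let the matrix $Q$ have kernel $Z$, and let the columns of $Y$ be a basis of $X$. The left side of (11) is $\dim X-\operatorname{rank}(Q\operatorname{diag}(b)Y)$. By the Cauchy–Binet formula, this rank is the largest size of an index set that selects independent columns of $Q$ and independent rows of $Y$.

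Edmonds' theorem (Ref. 21) says that this size is the minimum over $R$ of the rank of the columns of $Q$ in $R$ plus the rank of the rows of $Y$ outside $R$. The two ranks are $|R|-\dim Z[R]$ and $\dim X-\dim X[R]$. □

**Lemma 4.2.** Let $C=\{1,\dots,n\}$ be a component, with spaces $L$ and $N$. Let $A=aL$ and $B=bN$, where each of the vectors $a,b$ has entries that are algebraically independent over $\mathbb C$. Then:

(A) $d(Z)>0$ whenever $0\ne Z\ne\mathbb C^n$, and every flag has $\max_i d(Z_i)\ge\operatorname{pw}(C)$;

(B) every flag has at least $\tau(C)$ falls.

**Proof.** Let $T$ be the set of positions at which some vector of $Z$ has its first nonzero entry. Then $|T|=\dim Z$. For all $R$ and $X$,

$$\dim Z[R]\le|R\cap T|,\qquad \dim X[R]\le\dim X[T]+|R\setminus T|.$$

Lemma 4.1 therefore gives $\dim(Z\cap A)\le\dim L[T]$ and $\dim(Z\cap B)\le\dim N[T]$. By (5), $d(Z)\ge\lambda(T)$, which is positive if $T$ is a nonempty proper subset of $C$. The sets $T$ belonging to a flag are nested, so they are the initial segments of an ordering of $C$. This proves Part (A).

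Since $d(\mathbb C^n)=d(0)=0$, a flag has equally many rises and falls. Let $\rho_i$ be the number of rises among its first $i$ indices. We construct sets $G_i,U_i$ such that every index outside $U_i$ can be reached from $G_i$, and

$$|G_i|+|U_i|-\dim Z_i[U_i]\le\rho_i. \tag{12}$$

Begin with $G_0=\emptyset$ and $U_0=C$. At a rise, leave both sets unchanged. The left side of (12) then grows by at most 1.

If $i$ is not a rise, one of the intersections is unchanged. By symmetry, suppose that $Z_i\cap A=Z_{i-1}\cap A$, and write $U=U_{i-1}$. Then $Z_i[U]\cap A=Z_{i-1}[U]\cap A$. Apply (11) to $Z_i[U]$. The maximum is attained at some $R\subseteq U$, because replacing $R$ by $R\cap U$ cannot decrease the expression. Apply (11) also to $Z_{i-1}[U]$, with $U$ as a candidate set. Together, these give

$$\dim Z_i[R]+\dim L[R]-|R|\ \ge\ \dim Z_{i-1}[U]+\dim L[U]-|U|. \tag{13}$$

The projection of $L[U]$ on $U\setminus R$ has dimension $\delta=\dim L[U]-\dim L[R]$. There is thus a set $G'\subseteq U\setminus R$ of size $\delta$ such that any vector of $L[U]$ vanishing on $G'$ vanishes on $U\setminus R$. Consequently, $(C\setminus U)\cup G'$ determines every index in $U\setminus R$. Put $U_i=R$ and $G_i=G_{i-1}\cup G'$. By (13), the left side of (12) does not increase.

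Finally, $Z_n=0$, so $G_n\cup U_n$ is a tear set of size at most $\rho_n$. □

**Proof of Theorem 2.1.** Only the lower bounds remain. Fix a face $F$ and a component $C$ with at least two elements. Choose $g\in N$ such that $F$ is the set of minimizers of $g^Ty$ over $P$. Take a point (8) with $y$ in the relative interior of $F$ and $\mu=g$. At all nearby points (8), $y$ lies in $F$, and the linear function defined by $\mu$ is still minimized on $F$. The solution of (4) is therefore optimal for (SP) on an open set of inputs.

A finite method has countably many routines, so one of them agrees with this solution on a subset of positive measure. By analyticity, the two agree near some point, which we take as the base point.

Put $x_j=a_jy_j$ for $j\in C$, and restrict $L$ and $N$ to $C$. No such $y_j$ is constant on $F$, since otherwise $\lambda(\{j\})=0$. Varying $a$ in the coordinates (8) shows that no nontrivial linear combination of the $x_j$ is constant.

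If $D$ vanishes on the inputs, then (4) and (7) give $Dy\in L$, $Dz\in N$, and $Dw_j/w_j=Dz_j/z_j$. Hence (10) holds with $A=aL$ and $B=bN$, where $b_j=1/z_j$. Each of $a$ and $z$ ranges over an open set, so each has algebraically independent entries. Theorem 4.1 and Lemma 4.2 now show that the order is at least $\operatorname{pw}(C)$, and at least $\tau(C)$ if the routine is flat. □

Several consequences for objective (2) follow.

(a) A method for general separable functions that accesses them through $h_j$, their derivatives, and the inverse of $h_j'$ must in particular handle (2). It is subject to the same lower bounds. Thus TEAR, suitably ordered, has the least order among flat methods of this kind.

(b) The polytope (3) is a sum of simplices, and each of its edges changes at most two coordinates. On any component with more than one element, $N$ is then spanned by one vector with no zero entry. A single index is a tear set, which accounts for the equations in one unknown in Ref. 1.

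(c) Kashyap (Ref. 20) proves that a matroid has pathwidth at most 1 if and only if it has none of the minors $U_{2,4}$, $M(K_4)$, $M(K_{2,3})$, and $M^*(K_{2,3})$. Successive equations in one unknown therefore suffice for $P$ if and only if no face matroid has one of these four minors.

(d) Let $P$ be given by bounds on the variables and $m$ linear equations, $0<m<n$, with all $m\times m$ minors nonzero. Suppose that some feasible point satisfies the bounds strictly. For $F=P$,

$$\lambda(S)=\min(|S|,m)+\min(|S|,n-m)-|S|,$$

so $\operatorname{pw}(P)\ge\min(m,n-m)$. On any component, $\tau\le\min(\dim L,\dim N)\le\min(m,n-m)$. Both least orders are thus $\min(m,n-m)$. When $n\ge2m$, one Lagrange multiplier per constraint cannot be improved upon.

(e) The two orders can be far apart. Let $y$ be the flows in a transportation problem with two sources and $q\ge3$ sinks, all supplies and demands being positive. On $F=P$, either arc into a sink determines the other. If a set contains no arc into two of the sinks, none of those four arcs can ever be reached from it. Hence $\tau=q-1$. Listing the arcs sink by sink keeps $\lambda\le2$, and the other faces give smaller problems of the same form. Since a routine of order 1 is flat, the least flat order is $q-1$ and the least nested order is 2.

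## 5. Exponential Case

Without linear terms, the multipliers have an additional homogeneity, and the order can be smaller than in Theorem 2.1. We have not determined it for every polytope. We can, however, say exactly when it is 0.

Call an edge of $P$ *efficient* if it is the set of maximizers of a linear function with positive coefficients.

**Theorem 5.1.** Let $P$ be fixed, and let $f(y)=\sum_jV_j\exp(-a_jy_j)$, with positive inputs $(V,a)$. There is a finite method of order 0 if and only if every efficient edge of $P$ changes at most two coordinates. In that case, arithmetic, logarithms, and exponentials suffice for every input.

**Proof.** Suppose that the edge condition holds. Let the optimum lie in the relative interior of $F$, and let $z=-\nabla f>0$ there. The function $z^Ty$ attains its maximum over $P$ throughout $F$. Adding a small multiple of a linear function that exposes an edge of $F$ shows that this edge is efficient. Its direction is orthogonal to $z$, so it has exactly two nonzero entries.

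Join two indices if some edge of $F$ changes both. The edge directions span $L$, so $N$ is spanned by one positive vector $\nu$ on each connected class $C$. On that class, $z=\sigma\nu$ for a scalar $\sigma$, and

$$a_jy_j=\log(a_jV_j/\nu_j)-\log\sigma.$$

The sum $\sum_{j\in C}\nu_jy_j$ is a known constant on $F$, which gives a linear equation for $\log\sigma$. This is the computation of Ref. 1. Trying the faces in turn finds the optimum.

Conversely, let an efficient edge $F$ have a direction $e$ with $q\ge3$ nonzero entries. Take $y$ in its relative interior and a positive $z$ that exposes it, and put $V_j=z_j\exp(a_jy_j)/a_j$. For nearby inputs the optimum stays on $F$, and $(a,y,z)$ are coordinates on an open subset of $\mathbb R^n\times\operatorname{aff}F\times N$. As before, a method of order 0 would contain a routine that computes $y$ near some such input.

Apply Theorem 4.1 to the $q$ functions $x_j=a_jy_j$ with $e_j\ne0$. Take $A$ to be spanned by $(a_je_j)$, and take $B=\{\eta:\sum_je_jz_j\eta_j=0\}$. Since $a$ is variable, the constant hyperplane $Z_1$ meets $A$ only in 0. Thus $d(Z_1)\le0$ forces $Z_1=B$, so the ratios of these $z_j$ are constant. But they range over an open subset of a linear space of dimension $q-1\ge2$, a contradiction. □

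Polyhedra whose edges all change at most two coordinates are the polybasic polyhedra of Ref. 22. By Theorem 5.1, this property of the efficient edges is exactly what an explicit method like Washburn's requires.

Next, let the exponents be inputs as well. The result is the unconstrained geometric program

$$\text{(GP)}\qquad \min_{\theta\in\mathbb R^m}\ \sum_{j=1}^nV_j\exp(-\alpha_j^T\theta),\qquad m\ge1.$$

The inputs are $V>0$ and the $n\times m$ matrix $\alpha$, whose rows $\alpha_j^T$ are assumed to contain the origin in the interior of their convex hull. The minimizer then exists and is unique. Duffin, Peterson, and Zener (Ref. 23) call $n-m-1$ the *degree of difficulty*.

**Theorem 5.2.** The least order of a finite method for (GP), flat or not, is $\min(m,n-m-1)$. No routine of smaller order computes the minimizer on any nonempty open set of inputs.

**Proof.** The stationarity equations are a nonsingular system in $m$ unknowns. Alternatively, as in Ref. 23, maximize $\sum_j\delta_j\log(V_j/\delta_j)$ over $\delta>0$, subject to $\alpha^T\delta=0$ and $\sum_j\delta_j=1$. This has $n-m-1$ free variables and a negative definite Hessian. Then $\theta$ and a scalar $\sigma$ are found from the linear equations $\log(V_j/\delta_j)=\alpha_j^T\theta+\sigma$. This proves the upper bound.

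For the lower bound, put $x=\alpha\theta$, $z_j=V_j\exp(-x_j)$, and $\beta=\operatorname{diag}(z)\alpha$. Stationarity says that the columns of $\beta$ sum to zero. The triple $(\beta,z,\theta)$ determines the inputs, and it is a local coordinate system when $\beta$ is restricted to matrices with zero column sums. The pair $(\alpha,\theta)$ also ranges over an open set, so no nontrivial linear combination of the $x_j$ is constant. Condition (10) holds with $A$ the column space of $\alpha$ and $B=\ker\beta^T$.

Let $Z\subseteq\mathbb C^n$ have dimension $s=\min(m+1,n-m)$. The entries of $\alpha$ are independent variables and $s+m\le n$, so $Z\cap A=0$.

Choose a hyperplane $Z'$ of $Z$ that does not contain $(1,\dots,1)$. Since $\dim Z'\le m$, some complex $n\times m$ matrix with zero column sums has a transpose that is injective on $Z'$. This property is the nonvanishing of a minor, so it holds for $\beta$ over $\mathcal M$. Hence $\dim(Z\cap B)\le1$ and $d(Z)\ge s-1$. Every flag contains a subspace of dimension $s$, and Theorem 4.1 completes the proof. □

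Reference 1 proposes its method as a subroutine for moving-target search, for which the algorithms of Refs. 24–25 are iterative. In the version with two periods, each period has a polytope of the form (3). The objective is the nondetection probability

$$\sum_{j,l}p_{jl}\exp(-y_j-y'_l),$$

where $p_{jl}$ is the probability that the target occupies region $j$ and then region $l$.

**Corollary 5.1.** Consider moving-target search with $2m+1$ searchers and $(2m+1)(m+1)$ regions in the first period, and with one searcher and $m+1$ regions in the second. A finite method that is correct for every choice of probabilities, resources, and nonnegative effectiveness coefficients has order at least $m$.

**Proof.** Take inputs to (GP) with $n=2m+1$ and $\alpha$ small. The numbers

$$\gamma_{j0}=\Big(1-\sum_{l=1}^m\alpha_{jl}\Big)\Big/(m+1),\qquad \gamma_{jl}=\gamma_{j0}+\alpha_{jl},\quad l=1,\dots,m,$$

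are positive and sum to 1 for each $j$.

Give searcher $j$ an amount $b$ of effort, with effectiveness $1/\gamma_{jl}$ in region $(j,l)$ and 0 in the regions of the other searchers. The target starts in $(j,l)$ with probability proportional to $V_j\gamma_{jl}$, and then moves to region $l$. Give the last searcher $(m+1)b$ units and effectiveness 1. Its allocation can be written as $y'_l=b+\theta_l$ for $l\ge1$ and $y'_0=b-\sum_l\theta_l$.

Since $\sum_l\gamma_{jl}y_{jl}=b$, convexity gives

$$\sum_{j,l}V_j\gamma_{jl}\exp(-y_{jl}-y'_l)\ \ge\ e^{-2b}\sum_jV_j\exp(-\alpha_j^T\theta),$$

with equality when $y_{jl}=2b+\alpha_j^T\theta-y'_l$. For $(V,\alpha)$ in a small open set and a fixed large $b$, all of these allocations are positive at the minimizer of (GP). The optimal search plan therefore reveals that minimizer. By countability and analyticity, one routine computes it on an open set, and Theorem 5.2 applies. □

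## 6. Appendix: Proof of Theorem 4.1

We use the following result (Ref. 15, Proposition 4).

**Lemma 6.1.** Let $K$ be a field with $\mathbb C\subseteq K\subseteq\mathcal M$. Let $\gamma_1,\dots,\gamma_q\in\mathbb C$ be linearly independent over $\mathbb Q$, and let $u_1,\dots,u_q,v\in\mathcal M$, with all $u_l\ne0$. If

$$\sum_l\gamma_l\,Du_l/u_l+Dv=0$$

for every derivation that vanishes on $K$, then $u_1,\dots,u_q,v$ are algebraic over $K$.

For a derivation $D$, define $\epsilon(D)\in\mathcal M^n$ by

$$\epsilon_j(D)=Dx_j+Dw_j/w_j.$$

The map $\epsilon$ is $\mathcal M$-linear, and $\epsilon(\partial)=0$ for every partial derivative $\partial$ with respect to an input.

Any $\zeta\in\mathbb C^n$ can be written as $\zeta_j=\sum_lm_{jl}\gamma_l$, with integers $m_{jl}$ and with the $\gamma_l$ independent over $\mathbb Q$. Then

$$\zeta^T\epsilon(D)=\sum_l\gamma_l\,Du_l/u_l+D(\zeta^Tx),\qquad u_l=\prod_jw_j^{m_{jl}}. \tag{14}$$

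**The trace.** Append steps that compute the $w_j$; this does not change the order. List all results of the routine in sequence, as germs of functions of the inputs, and call this list the *trace*. An algebraic step contributes one vector entry. A Pfaffian step contributes $\psi_1(u),\dots,\psi_q(u)$, one entry at a time. A root step contributes its solution $t$, followed by the trace of its body evaluated at that solution.

The unknowns $t$ are *open* from the position at which they appear until the trace of their body is complete. At most $k$ unknowns are open at any position. None is open at the beginning or at the end.

Let $K_e$ be the field generated over $\mathbb C$ by the inputs and the first $e$ entries. Let $\mathcal D_e$ be the $\mathcal M$-space of derivations that vanish on the inputs and obey the chain rule

$$D(\psi(u))=\sum_l\frac{\partial\psi}{\partial u_l}(u)\,Du_l \tag{15}$$

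at every Pfaffian entry among the first $e$. Put $W_e=\epsilon(\mathcal D_e)$. Each entry imposes at most one linear condition, so $W_e$ has codimension at most 1 in $W_{e-1}$. We establish four facts.

**(a) If $D\in\mathcal D_e$ vanishes on the unknowns open at position $e$, then it vanishes on $K_e$.**

Every derivation obeys the chain rule at an algebraic step, as is seen by applying it to $Q(s,u)=0$. If $D$ obeys the chain rule throughout the body of a root step, then

$$0=D\Phi=\Phi_t\,Dt+\Phi_u\,Du.$$

Since $\Phi_t$ is nonsingular, $D$ obeys the chain rule for the root step itself. By induction on the nesting, this is so for every root step completed by position $e$.

Now proceed along the trace. Each of the first $e$ entries either consists of open unknowns, or is a function of earlier quantities for which $D$ obeys the chain rule. Thus $D$ vanishes on all of them.

**(b) Each $W_e$ is spanned by constant vectors.**

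Let $D\in\mathcal D_e$, and let $\partial$ be a partial derivative with respect to an input. The commutator $[\partial,D]$ is a derivation that vanishes on the inputs.

Consider a Pfaffian entry $\psi(u)$ among the first $e$, and denote partial derivatives of $\psi$ by subscripts. Each $\psi_{u_l}$ is obtained by an algebraic step from $u$, $\psi$, and earlier members of the same chain. Hence $D$ obeys the chain rule for $\psi_{u_l}$ also. It follows that

$$[\partial,D]\psi=\sum_l\psi_{u_l}[\partial,D]u_l+\sum_{l,i}\psi_{u_lu_i}\,(\partial u_i\,Du_l-Du_i\,\partial u_l).$$

The last sum vanishes by the symmetry of second derivatives. Therefore $[\partial,D]\in\mathcal D_e$.

The quotient rule gives

$$\epsilon([\partial,D])=\partial\epsilon(D)-D\epsilon(\partial)=\partial\epsilon(D),$$

so $W_e$ is closed under every $\partial$. The derivative of a vector in its reduced echelon basis lies in $W_e$ and has zeros in all pivot positions, so that derivative is zero. The basis is thus constant.

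**(c) $W_0=\mathcal M^n$, and $W_e=0$ at the last position.**

Let $\zeta\in\mathbb C^n$ annihilate $W_0$. Every derivation is the sum of a member of $\mathcal D_0$ and an $\mathcal M$-combination of partial derivatives. Hence (14) vanishes for all derivations. By Lemma 6.1 with $K=\mathbb C$, each $u_l$ is constant, and so is $\sum_jm_{jl}x_j$. The hypothesis gives $m_{jl}=0$, so $\zeta=0$. In view of (b), this proves the first assertion.

At the last position, (a) shows that every $D\in\mathcal D_e$ vanishes on $x$ and $w$. This proves the second.

**(d) If $D\in\mathcal D_e$ vanishes on the unknowns open at position $e$, then**

$$\epsilon(D)\in(W_e\cap A)+(W_e\cap B). \tag{16}$$

Let $\zeta\in\mathbb C^n$ annihilate $W_e$. Any derivation that vanishes on $K_e$ belongs to $\mathcal D_e$, because both sides of (15) are then zero. Thus (14) vanishes for all such derivations, and Lemma 6.1 shows that $\zeta^Tx$ is algebraic over $K_e$.

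The given $D$ vanishes on $K_e$ by (a), and therefore on $\zeta^Tx$. By (b), it follows that $Dx\in W_e$. Then $(Dw_j/w_j)_j=\epsilon(D)-Dx$ lies in $W_e$ as well, and (10) gives (16).

**Part (A).** By (b) and (c), the distinct spaces $W_e$ form a flag. The derivations in (d) form a subspace of $\mathcal D_e$ whose codimension is at most the number of open unknowns. The right side of (16) therefore has at most that codimension in $W_e$. Hence

$$d(W_e)\le\text{number of unknowns open at position }e\ \le k. \tag{17}$$

**Part (B).** By (17) and the hypothesis, $W_e$ is either $\mathcal M^n$ or 0 whenever no unknown is open. Since $n\ge2$, one entry cannot carry it from the first to the second. The whole flag is therefore traversed within a single root step. Let $t$ be its unknowns. The routine is flat, so no other unknown is open during this step.

For positions $e$ in this step, let $\kappa_e$ be the rank of the linear map $D\mapsto Dt$ on $\mathcal D_e$. The sequence $\kappa_e$ is nonincreasing and lies between 0 and $k$.

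Suppose that $W_e\ne W_{e-1}$ and $\kappa_e=\kappa_{e-1}$. Then every member of $\mathcal D_{e-1}$ is the sum of a member of $\mathcal D_e$ and a member of $\mathcal D_{e-1}$ that vanishes on $t$. By (16),

$$W_{e-1}=W_e+(W_{e-1}\cap A)+(W_{e-1}\cap B).$$

At least one of the two intersections is therefore not contained in $W_e$, so this change is not a fall. Every fall thus lowers $\kappa_e$, and there are at most $k$ falls. □

## References

1. WASHBURN, A. R., *Finite Method for a Nonlinear Allocation Problem*, Journal of Optimization Theory and Applications, Vol. 85, pp. 705–726, 1995.
2. CHARNES, A., and COOPER, W., *The Theory of Search: Optimum Distribution of Search Effort*, Management Science, Vol. 5, pp. 44–50, 1958.
3. ZIPKIN, P., *Simple Ranking Methods for Allocation of One Resource*, Management Science, Vol. 26, pp. 34–43, 1980.
4. PATRIKSSON, M., *A Survey on the Continuous Nonlinear Resource Allocation Problem*, European Journal of Operational Research, Vol. 185, pp. 1–46, 2008.
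5. EINBU, J., *A Finite Method for the Solution of a Multi-Resource Allocation Problem with Concave Return Functions*, Mathematics of Operations Research, Vol. 9, pp. 232–243, 1984.
6. GROENEVELT, H., *Two Algorithms for Maximizing a Separable Concave Function over a Polymatroid Feasible Region*, European Journal of Operational Research, Vol. 54, pp. 227–236, 1991.
7. VÉGH, L., *A Strongly Polynomial Algorithm for a Class of Minimum-Cost Flow Problems with Separable Convex Objectives*, SIAM Journal on Computing, Vol. 45, pp. 1729–1761, 2016.
8. KRON, G., *Diakoptics*, Macdonald, London, England, 1963.
9. STEWARD, D., *Partitioning and Tearing Systems of Equations*, SIAM Journal on Numerical Analysis, Vol. 2, pp. 345–365, 1965.
10. HOCHBAUM, D., *Lower and Upper Bounds for the Allocation Problem and Other Nonlinear Optimization Problems*, Mathematics of Operations Research, Vol. 19, pp. 390–409, 1994.
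11. KHOVANSKII, A., *Topological Galois Theory*, Springer, Berlin, Germany, 2014.
12. KANEL-BELOV, A., MALISTOV, A., and ZAYTSEV, R., *Solvability of Equations in Elementary Functions*, arXiv:1911.10409, 2019.
13. FARB, B., and WOLFSON, J., *Resolvent Degree, Hilbert's 13th Problem and Geometry*, arXiv:1803.04063, 2018.
14. AX, J., *On Schanuel's Conjectures*, Annals of Mathematics, Vol. 93, pp. 252–268, 1971.
15. ROSENLICHT, M., *On Liouville's Theory of Elementary Functions*, Pacific Journal of Mathematics, Vol. 65, pp. 485–492, 1976.
16. KIRBY, J., *Exponential Algebraicity in Exponential Fields*, Bulletin of the London Mathematical Society, Vol. 42, pp. 879–890, 2010.
17. KHOVANSKII, A., *Fewnomials*, American Mathematical Society, Providence, Rhode Island, 1991.
18. OXLEY, J., *Matroid Theory*, 2nd Edition, Oxford University Press, Oxford, England, 2011.
19. OXLEY, J., SEMPLE, C., and WHITTLE, G., *The Structure of the 3-Separations of 3-Connected Matroids*, Journal of Combinatorial Theory, Series B, Vol. 92, pp. 257–293, 2004.
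20. KASHYAP, N., *Matroid Pathwidth and Code Trellis Complexity*, SIAM Journal on Discrete Mathematics, Vol. 22, pp. 256–272, 2008.
21. EDMONDS, J., *Submodular Functions, Matroids, and Certain Polyhedra*, Combinatorial Structures and Their Applications, Gordon and Breach, New York, New York, pp. 69–87, 1970.
22. FUJISHIGE, S., MAKINO, K., TAKABATAKE, T., and KASHIWABARA, K., *Polybasic Polyhedra: Structure of Polyhedra with Edge Vectors of Support Size at Most 2*, Discrete Mathematics, Vol. 280, pp. 13–27, 2004.
23. DUFFIN, R., PETERSON, E., and ZENER, C., *Geometric Programming: Theory and Application*, Wiley, New York, New York, 1967.
24. BROWN, S., *Optimal Search for a Moving Target in Discrete Time and Space*, Operations Research, Vol. 28, pp. 1275–1289, 1980.
25. WASHBURN, A., *Search for a Moving Target: The FAB Algorithm*, Operations Research, Vol. 31, pp. 739–751, 1983.
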